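# Reaching times and isochrone tangencies for players with unequal damping or higher-order dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how often the isochrones of a player can pass through a point, and how often the isochrones of two players can be tangent, when the initial states are arbitrary. For damped double integrators with a common damping factor, Lyu, Deng, Shi and Zhong bounded these numbers by three and based their analysis of the reach-avoid game on that bound. We show how far it extends. In the plane, with unequal damping factors and a defender with the larger input bound, the maximum number of external tangencies is five. The maximum number of internal tangencies is seven if the ratio of the defender's damping factor to the attacker's lies strictly between 1 and 2, and five otherwise. For a player with one integrator and $n-1$ real stable poles, the maximum number of reaching times in the plane is 3, 5 and 9 for $n=2,3,4$. In dimension at least $n-1$ it is $n^2/2+O(n)$, against $2n-1$ on a line, and the guaranteed capture time can have quadratically many jumps as the attacker's input bound varies. The growth rate in the plane is left open.

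## 1 Introduction

In a reach-avoid differential game, an attacker heads for a target and a defender tries to intercept it. Such games are often analysed through isochrones, the boundaries of the sets that the players can reach at a given time [1]. For simple motion the isochrones are concentric circles. Each point then has one reaching time, and the Apollonius circle solves a large class of games [2].

The isochrones of a player with inertia can overlap. Coon and Panagou [3] studied target defence with double integrators, and Li et al. [4] studied pursuit-evasion with damped double integrators. For the latter model, Lyu et al. [5, Theorem 1 and Corollary 1] proved that two isochrones are externally, or internally, tangent at most three times, and that a point has at most three reaching times. Thus a point that has become reachable is lost again during at most one time interval. Their multiple reachable region, their third type of dominance region and the associated strategy are all built on this interval.

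The model in [5] has a common damping factor and no actuator lag. Unequal damping already appears in Pontryagin's classical example [6], and each lag adds a real pole. We know of no sharp counts for these models outside collinear motion. Descartes' rule for exponential sums [7] gives upper bounds, but it ignores the fact that the function to be counted is a squared norm minus the square of a prescribed radius. Recent sums of products of sparse polynomials with superpolynomially many real roots [8] use many factors and are not of this form.

This paper makes three contributions, all for unrestricted initial states.

1. The maximum numbers of tangencies of two planar damped double integrators are found for every pair of unequal damping factors, assuming as in [5] that the defender has the larger input bound. The answer changes at damping ratio 2.
2. For players of order $n$ with real poles, upper and lower bounds on the number of reaching times are proved. They coincide in the plane for $n\le4$, and agree asymptotically at $n^2/2$ in dimension at least $n-1$.
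3. In dimension at least $n-1$, an explicit system is shown to have a guaranteed capture time with $n^2/4-O(n)$ or more jumps.

The main construction combines three known devices: separation of scales, as in Viro's patchworking [9]; approximation of a logarithm by two nearby powers, as in the Écalle–Roussarie compensator [10]; and cancellation of a square by a monomial with doubled exponent, as in an example in the appendix of [11].

Section 2 sets up the model, and Section 3 contains the bounds and constructions. A numerical example follows in Section 4, and Section 5 lists the remaining questions.

## 2 Problem Formulation

An attacker (A) and a defender (D) move in $\mathbb R^d$. With $\partial=d/dt$, player $i\in\{A,D\}$ obeys

$$
\partial(\partial+\mu_1)\cdots(\partial+\mu_m)\,\mathbf x_i=\mathbf u_i,\qquad \|\mathbf u_i\|\le\bar u_i, \tag{1}
$$

where $0<\bar u_A<\bar u_D$. The *rates* $\mu_j>0$ may be repeated and may depend on the player. The *order* is $n=m+1\ge2$. The model of [5] is the case $n=d=2$ with a common rate, and $n=3$ adds a first-order actuator lag.

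The *steady speed* is $w_i=\bar u_i/(\mu_1\cdots\mu_m)$. The initial state $(\mathbf x_i,\dot{\mathbf x}_i,\dots,\mathbf x_i^{(m)})(0)$ is arbitrary. In particular, as in [5], the initial speed may exceed $w_i$.

Following [5], a *Normal strategy* is a constant input of norm $\bar u_i$. The *isochrone* $\mathcal I_i(t)$ is the set of positions reached at time $t$ with Normal strategies.

**Definition 1 (Reaching time).** A reaching time of a point $\mathbf x$ is a time $t>0$ with $\mathbf x\in\mathcal I_i(t)$. We denote by $N(n,d)$ the maximum number of reaching times over all players of order $n$ in $\mathbb R^d$, all initial states and all points.

Clearly $N(n,d)$ is nondecreasing in $d$. We seek $N(n,d)$ and the maximum number of times $t>0$ at which $\mathcal I_A(t)$ and $\mathcal I_D(t)$ are tangent. The largest odd integer not exceeding $K$ is written $\operatorname{odd}(K)$.

## 3 Reaching Times and Tangencies

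We first reduce both problems to counting zeros. We then treat unequal damping, higher-order players and the capture time in turn.

### 3.1 Isochrones and Zero Counting

Let $P(s)=\prod_j(1+s/\mu_j)$, and let $\rho$ have Laplace transform $1/(s^2P(s))$. We add a subscript to $\rho$ when the players have different rates. Let $\mathbf x_{ic}$ be the motion of player $i$ under zero input. By choosing the initial state, its coordinates can be made arbitrary elements of $V=\ker\partial P(\partial)$. For distinct rates, $V$ is spanned by $1$ and the functions $e^{-\mu_jt}$.

**Lemma 1.** *The positions reachable at time $t$ form the closed ball with center $\mathbf x_{ic}(t)$ and radius $r_i(t)=w_i\rho(t)$. Its boundary is $\mathcal I_i(t)$.*

*Proof.* The derivative $\rho'$ is the distribution function of a sum of independent exponential variables with rates $\mu_j$, so it increases from 0 to 1. The claim follows from

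$$
\mathbf x_i(t)-\mathbf x_{ic}(t)=\frac{w_i}{\bar u_i}\int_0^t\rho'(t-s)\,\mathbf u_i(s)\,ds. \qquad\square
$$

All the times to be counted are therefore the positive zeros of a function

$$
F=\|\mathbf c\|^2-r^2. \tag{2}
$$

For reaching times, $\mathbf c=\mathbf x_{ic}-\mathbf x$ and $r=r_i$. For external and internal tangencies, $\mathbf c=\mathbf x_{Ac}-\mathbf x_{Dc}$, with $r=r_D+r_A$ and $r=r_D-r_A$ respectively. In particular, for players with the same rates, the maximum number of tangencies of either kind is $N(n,d)$.

Let $Z(F)$ be the number of zeros of $F$ in $(0,\infty)$, counted with multiplicity. If $\mathbf c(0)\ne\mathbf 0$ and $|r|\to\infty$, then $F(0)>0$ and $F\to-\infty$, so $Z(F)$ is finite and odd. The next lemma is classical [7].

**Lemma 2.** *Let $L=\prod_{k=1}^K(\partial+\nu_k)$ with real $\nu_k$, and let $F\not\equiv0$ be real analytic on $\mathbb R$. Then $Z(F)\le Z(LF)+K$. If $LF\equiv0$, then $F$ has at most $K-1$ real zeros, counted with multiplicity.*

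*Proof.* Apply Rolle's theorem to $(\partial+\nu)F=e^{-\nu t}(e^{\nu t}F)'$, one factor at a time. If $LF\equiv0$, the last nonzero function obtained is a multiple of an exponential and has no zeros. $\square$

To improve on a direct count, we use operators that annihilate $\|\mathbf c\|^2$ and compute their effect on $r^2$.

**Lemma 3.** *Suppose the rates are distinct. Let $S$ be a finite list of positive numbers and $M(s)=\prod_{\nu\in S}(1+s/\nu)$. Then $\rho-t\in V$, and*

$$
\partial P(\partial)M(\partial)\Big(t\rho-\frac{t^2}2\Big)
=t+\sum_{\nu\in S}\frac1\nu-\sum_{j=1}^m\frac{M(-\mu_j)}{\mu_j}e^{-\mu_jt}. \tag{3}
$$

*Proof.* Partial fractions give

$$
\rho=t-\sigma+\sum_j\frac{e^{-\mu_jt}}{\mu_j^2P'(-\mu_j)},\qquad \sigma=\sum_j\frac1{\mu_j}.
$$

The operator $\partial P(\partial)$ sends $t^2/2-\sigma t$ to $t$, and $te^{-\mu_jt}$ to $-\mu_jP'(-\mu_j)e^{-\mu_jt}$. Hence it sends $t\rho-t^2/2$ to $t-\sum_je^{-\mu_jt}/\mu_j$. Applying $M(\partial)$ gives (3). $\square$

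Collinear motion provides a first lower bound.

**Lemma 4.** *Let $V$ be spanned by $1$ and $m$ distinct decaying exponentials. Let $r$ be continuous, with $r(0)=0$ and $|r|\to\infty$. Then there is $c\in V$ with $c(0)\ne0$ such that $c^2-r^2$ changes sign at least $2m+1$ times on $(0,\infty)$.*

*Proof.* Choose $m$ positive times at which $r\ne0$, and a nonzero $c\in V$ vanishing at them. By Lemma 2, $c$ has no other real zero. After multiplying $c$ by a large constant, $c^2-r^2$ is positive somewhere before, between and after these times. It is negative at each of them and for large $t$. $\square$

### 3.2 Players with Unequal Damping

In this subsection both players have order two, with damping factors $\mu_A\ne\mu_D$. The coordinates of $\mathbf c$ can then be any combinations of $1$, $e^{-\mu_At}$ and $e^{-\mu_Dt}$.

**Theorem 1.** *Fix $d\ge2$ and $\mu_A\ne\mu_D$. Over all input bounds $\bar u_A<\bar u_D$ and all initial states with distinct initial positions, the following hold.*

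1. *The maximum number of external tangencies is five.*
2. *The maximum number of internal tangencies is seven if $1<\mu_D/\mu_A<2$, and five otherwise.*

*Moreover, more than five internal tangencies can occur only if $w_A>w_D$.*

*Proof.* The upper bounds and the last statement are proved in Appendix A. For five tangencies of either kind, take $\bar u_D$ so large that $w_D>w_A$ and apply Lemma 4 with $m=2$.

It remains to construct seven internal tangencies in a plane when $a=\mu_A$ and $b=\mu_D$ satisfy $a<b<2a$. Fix $w_D$ and put

$$
\begin{aligned}
r_0&=w_D(\rho_D-\rho_A)=w_D\Big(\frac{1-e^{-at}}a-\frac{1-e^{-bt}}b\Big),\\
h&=e^{-a(t-1)}-e^{-b(t-1)},\\
f&=\epsilon_1e^{-bt}-\epsilon_2e^{-at}+\epsilon_3 .
\end{aligned}
$$

The function $r_0$ increases from 0 to a finite limit, and $h$ vanishes only at $t=1$. Choose $\mathbf c=[r_0-f,\ h]^T$ and $w_A=w_D+\epsilon_4$, so that $r=r_0-\epsilon_4\rho_A$. While $\epsilon_4=0$, we have

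$$
F=h^2-f(2r_0-f).
$$

When all $\epsilon_k$ vanish, $F(0)$ and $F(2)$ are positive. We now make $\epsilon_1,\dots,\epsilon_4$ positive in turn, each so small that the signs already obtained persist.

- With $\epsilon_1>0$ we get $F(1)<0$. Since $b<2a$, we have $h^2=o(e^{-bt})$, so also $F(t_3)<0$ for some $t_3>2$.
- With $\epsilon_2>0$, $f$ is eventually negative, so $F(t_4)>0$ for some $t_4>t_3$.
- With $\epsilon_3>0$, $F$ has a negative limit, so $F(t_5)<0$ for some $t_5>t_4$.
- With $\epsilon_4>0$ small, we still have $\bar u_A<\bar u_D$ and $r(t_5)>0$, but $r\to-\infty$. Thus $r(t_6)=0$ for some $t_6>t_5$, and $F(t_6)\ge h(t_6)^2>0$.

Finally $F\to-\infty$, which gives seven sign changes. $\square$

**Remark 1.** The bound three in [5] fails under an arbitrarily small mismatch of the damping factors. As $\mu_D/\mu_A$ increases through 1, the maximum number of internal tangencies takes the values five, three and seven.

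### 3.3 Multiple Reachable Region of Higher-Order Players

A direct use of Lemma 2 gives $N(n,d)\le\binom{n+2}2-1$. Lemma 3 yields a better bound, which for $n=2$ is also a short proof of the bound in [5].

**Theorem 2.** *For all $n\ge2$ and $d\ge1$,*

$$
N(n,d)\le\operatorname{odd}\Big(\binom{n+1}2+\max\{0,n-4\}\Big).
$$

*Moreover, $N(n,1)=2n-1$.*

*Proof.* We first reduce to distinct rates and $\mathbf c(0)\ne\mathbf 0$. Take $k$ distinct positive zeros of $F$. Each is a sign change or a strict local extremum. Increase the input bound slightly if there are at least as many minima as maxima among them, and decrease it slightly otherwise. The new function has at least $k$ sign changes, and these survive small changes of the rates and the initial state. So we may assume that $\mu_1<\dots<\mu_m$ and that $Z(F)$ is odd.

Let $S$ consist of the sums $\mu_j+\mu_k$ with $1\le j\le k\le m$, together with the rates $\mu_j$ with $j\ge4$. The operator $L=\partial P(\partial)M(\partial)$ has order $\binom{n+1}2+\max\{0,n-4\}$ and annihilates every product of two elements of $V$. Since

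$$
\rho^2=(\rho-t)^2+2(t\rho-t^2/2),
$$

we have $LF=-2w_i^2g$, where $g$ is the right side of (3).

We claim that $M(-\mu_j)\le1/2$ for every $j$. For $j\ge4$ it is zero. In general, all its factors $1-\mu_j/\nu$ are below 1, and the factor with $\nu=2\mu_j$ is $1/2$. The product can therefore exceed $1/2$ only if no factor vanishes and a positive even number of factors are negative. For $j\le3$, this forces $j=3$ and $\mu_1+\mu_2<\mu_3<2\mu_2$. The negative factors are then those with $\nu=\mu_1+\mu_2$ and $\nu=2\mu_1$, and

$$
\Big|1-\frac{\mu_3}{\mu_1+\mu_2}\Big|<1,\qquad
\Big|1-\frac{\mu_3}{2\mu_1}\Big|\Big(1-\frac{\mu_3}{\mu_1+\mu_3}\Big)=\frac{\mu_3-2\mu_1}{2(\mu_1+\mu_3)}<1 .
$$

This proves the claim. Since $S$ contains every $2\mu_j$, (3) gives $g\ge t>0$. Lemma 2 and parity give the upper bound.

For $d=1$, we have $F=(c-r)(c+r)$ and $\partial P(\partial)(c\pm r)=\pm w_i\ne0$. Each factor has at most $n$ positive zeros, so $Z(F)\le2n-1$ by parity. Lemma 4 attains this value. $\square$

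Collinear motion is thus extremal for $n\le3$. We now show that it is not extremal for any $n\ge4$. Put

$$
K(n,d)=(d+1)n-\binom{d+1}2 .
$$

**Lemma 5.** *Let $2\le d\le n$ and $K=K(n,d)$. There are rates $0<\mu_1<\dots<\mu_m$ and functions*

$$
\mathbf h(y)=\sum_{j=1}^m\mathbf a_jy^{\mu_j},\qquad f(y)=b_0+\sum_{j=1}^mb_jy^{\mu_j},
$$

*with $\mathbf a_j\in\mathbb R^{d-1}$ and $b_j\in\mathbb R$, such that $Q=\|\mathbf h\|^2-f$ has strictly alternating signs at some points $0<y_1<\dots<y_K$, and $Q(y_K)>0$.*

Appendix B contains the proof. Each rate is chosen close to twice the previous one, so that $f$ nearly cancels the diagonal terms of $\|\mathbf h\|^2$ and exposes the cross terms.

**Theorem 3.** *For $n\ge2$ and $1\le d\le n$, we have $N(n,d)\ge\operatorname{odd}(K(n,d))$.*

*Proof.* The case $d=1$ is in Theorem 2. For $d\ge2$, take the data of Lemma 5 and define

$$
\mathbf e(y)=\begin{bmatrix}1-\epsilon^2f(y)/2\\ \epsilon\,\mathbf h(y)\end{bmatrix}\in\mathbb R^d,
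\qquad\text{so that}\qquad
\|\mathbf e\|^2-1=\epsilon^2\Big(Q+\frac{\epsilon^2f^2}4\Big).
$$

Fix $\epsilon>0$ so small that this has the sign of $Q$ at every $y_k$.

Give the player the rates of Lemma 5 and any input bound. For a large $T$, choose its initial state so that $\mathbf x_{ic}(t)=r_i(T)\,\mathbf e(e^{T-t})$, and consider the point $\mathbf x=\mathbf 0$. For fixed $s$ we have $r_i(T+s)/r_i(T)\to1$ as $T\to\infty$. Hence

$$
\frac{F(T-\ln y_k)}{r_i(T)^2}\longrightarrow\|\mathbf e(y_k)\|^2-1 .
$$

For large $T$, $F$ therefore alternates in sign at $K$ positive times and is positive at the earliest. This gives $K-1$ zeros. If $K$ is odd, $F$ is also positive at the latest of these times, and $F\to-\infty$ gives one more. $\square$

Since $K(n,2)=3n-3$ and $K(n,n-1)=\binom{n+1}2$, Theorems 2 and 3 combine as follows.

**Corollary 1.**

1. *For every $d\ge2$, $N(2,d)=3$, $N(3,d)=5$ and $N(4,d)=9$. For $d\ge4$, $N(5,d)=15$.*
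2. *For $d\ge n-1$,*
$$
\binom{n+1}2-1\le N(n,d)\le\binom{n+1}2+\max\{0,n-4\}.
$$
3. *In the plane, $N(n,2)\ge\operatorname{odd}(3n-3)$.*

**Remark 2.** The zeros in Theorem 3 are sign changes. By Lemma 1, the point becomes reachable and is lost again at least $\lfloor(K(n,d)-1)/2\rfloor$ times. Thus a planar fourth-order defender can have four intervals in place of the single interval $(t_{D2},t_{D3})$ used in [5].

**Remark 3.** The construction uses large initial states. For internal tangencies of players with the same rates, however, $r=(w_D-w_A)\rho$, and scaling $\mathbf c$ and $w_D-w_A$ together preserves the zeros of $F$. The same counts therefore occur from arbitrarily small initial states when $\bar u_A$ is suitably close to $\bar u_D$.

### 3.4 Guaranteed Capture Time

Let the players have the same rates and distinct initial positions, and disregard the target. The *guaranteed capture time* $T^*$ is the infimum of the times by which some nonanticipative defender strategy achieves $\mathbf x_A=\mathbf x_D$ against every attacker input. It equals the first internal tangency time. This reduction is classical [6, 12], and we include a short proof.

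**Lemma 6.** *With $\mathbf c=\mathbf x_{Ac}-\mathbf x_{Dc}$ and $w=w_D-w_A$,*

$$
T^*=\min\{t>0:\|\mathbf c(t)\|\le w\rho(t)\}. \tag{4}
$$

*Proof.* By Lemma 1, the defender captures at the time in (4) by adding a suitable constant of norm at most $\bar u_D-\bar u_A$ to the attacker's input.

Conversely, let the attacker use zero input on $[0,\delta)$ and $(\bar u_A/\bar u_D)\mathbf u_D(t-\delta)$ afterwards. Against any nonanticipative strategy, this defines a play, one interval of length $\delta$ at a time. The function $\mathbf x_D-\mathbf x_{Dc}$ has norm at most $w_D\rho$ and is $w_D$-Lipschitz. Hence

$$
\|\mathbf x_A-\mathbf x_D\|\ge\|\mathbf c\|-w\rho-w_A\delta .
$$

On any closed interval ending before the time in (4), the right side is positive for small $\delta$. $\square$

**Theorem 4.** *Let $n\ge3$ and $d\ge n-1$, and let both players have rates $1,2,4,\dots,2^{n-2}$. For every $\bar u_D>0$ there are arbitrarily small initial states for which $T^*$, as a function of $\bar u_A\in(0,\bar u_D)$, has at least $k=\lfloor(n^2-n+2)/4\rfloor$ jumps.*

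*Proof.* With $\mu_0=0$, the sums $\mu_i+\mu_j$ for $0\le i\le j\le m$ take $\binom n2+2\ge2k+1$ distinct values. Select $2k+1$ of them, including $2\mu_m$. Some nonzero combination $G(y)$ of the corresponding powers has double zeros at $y=1,\dots,k$. By Lemma 2 with $t=\ln y$, these exhaust its positive zeros with multiplicity, and none of its coefficients vanishes. Normalize its leading coefficient to 1. Then $G\ge0$ on $(0,\infty)$.

Write $G(y)=q(\mathbf z(y))$, where $z_j(y)=y^{\mu_j}$ and $q$ is a quadratic polynomial on $\mathbb R^m$ in which $z_m^2$ has coefficient 1. The polynomial $\sum_{j<m}(z_j^2-z_{j+1})$ vanishes on the curve $\mathbf z(y)$. Adding a large multiple of it makes the quadratic part of $q$ positive definite. Completing the square gives

$$
\|B\mathbf z(y)-\mathbf b\|^2=R+G(y)
$$

with $B$ invertible. Here $R>0$, because $G(1)=G(2)=0$ and $\mathbf z(1)\ne\mathbf z(2)$.

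Place the defender at rest at the origin, and choose the attacker's state so that $\mathbf c(t)=\epsilon\,(B\mathbf z(e^{T-t})-\mathbf b)$. Put

$$
\phi(t)=\frac{\|\mathbf c(t)\|}{\rho(t)}=\frac{\epsilon\sqrt{R+G(e^{T-t})}}{\rho(t)} .
$$

For large $T$, the zeros $t_1<\dots<t_k$ of $G(e^{T-t})$ are positive. Let $\omega_l=\phi(t_l)$. Since $\rho$ increases, $\phi(t)>\omega_l$ for $t<t_l$. Thus $\omega_1>\dots>\omega_k$, and $T^*=t_l$ when $w=\omega_l$.

Let $s_l=(t_l+t_{l+1})/2$ for $l<k$, and $s_k=t_k+1$. The positive numbers $G(e^{T-s_l})$ do not depend on $T$, and $\rho(s_l)/\rho(t_l)\to1$. So for large $T$ we have $\phi(s_l)>\omega_l$, and $T^*$ never takes the value $s_l$.

By (4), $T^*$ is nonincreasing and right-continuous in $w$, and it tends to infinity as $w\to0$. It therefore jumps in each interval $(\omega_{l+1},\omega_l]$, where $\omega_{k+1}=0$. For all small $\epsilon$, these $k$ disjoint intervals lie in $(0,w_D)$. $\square$

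## 4 Numerical Example

We illustrate the seven tangencies of Theorem 1. The parameters are $\mu_A=2$, $\mu_D=3$, $\bar u_A=12+2\times10^{-7}$ and $\bar u_D=18$. The initial positions and velocities are

$$
\mathbf x_{A0}=[-1.960001,-7]^T,\quad \mathbf v_{A0}=[5.92,-14]^T,\quad
\mathbf x_{D0}=[0,0]^T,\quad \mathbf v_{D0}=[0,-42]^T .
$$

With $y=e^{-t}$, they give

$$
\mathbf c=\begin{bmatrix}0.999999-2.96y^2\\ 7y^2-14y^3\end{bmatrix},\qquad
r=1-3y^2+2y^3-10^{-7}\Big(t-\frac{1-y^2}2\Big).
$$

**Table 1.** Rounded values of $F=\|\mathbf c\|^2-r^2$.

| $y$ | $1$ | $0.5$ | $0.2$ | $0.05$ | $10^{-2}$ | $10^{-3}$ | $10^{-9}$ |
|---|---|---|---|---|---|---|---|
| $F$ | $53$ | $-0.18$ | $2.6\times10^{-3}$ | $-5.1\times10^{-5}$ | $3.3\times10^{-6}$ | $-6.4\times10^{-7}$ | $2.0\times10^{-6}$ |

Table 1 shows six sign changes, and $F\to-\infty$ supplies the seventh. The defender's isochrone encloses the attacker's during three separate intervals. After the last tangency, the attacker's encloses the defender's. The margins are small, but the signs persist on an open set of parameters and initial states.

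## 5 Conclusion

We have examined how the three-tangency bound of [5] changes with the model. With unequal damping, the sharp bound is five, except for internal tangencies with $1<\mu_D/\mu_A<2$, where it is seven. One and two actuator lags raise the maximum number of planar reaching times to five and nine. In dimension at least $n-1$, that number grows like $n^2/2$, although every pole is real.

Three questions are not settled here. (1) In the plane, our bounds for large $n$ are about $3n$ and $n^2/2$, and the true growth rate is unknown. (2) For $n\ge6$ and $d\ge n-1$, the bounds in Corollary 1 differ by a term linear in $n$. (3) Optimal reach-avoid strategies for these models remain to be found.

## Appendix A. Proof of the Upper Bounds in Theorem 1

Let $a<b$ be the two damping factors, and index the players by them. Put $r=w_a\rho_a\pm w_b\rho_b$ and $w=w_a\pm w_b$, with the upper sign for external tangencies. The operator

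$$
L=\partial\Big(1+\frac\partial a\Big)\Big(1+\frac\partial b\Big)\Big(1+\frac\partial{2a}\Big)\Big(1+\frac\partial{a+b}\Big)\Big(1+\frac\partial{2b}\Big)
$$

annihilates $\|\mathbf c\|^2$ and $(r-wt)^2$. Since $r^2=(r-wt)^2+2w(tr-wt^2/2)$, Lemma 3 gives

$$
LF=-2wG,\qquad G=w_ag_a\pm w_bg_b,
$$

where, with $\kappa=4ab(a+b)$,

$$
\begin{aligned}
\kappa g_a&=\kappa t+6a^2+12ab+2b^2-(b-a)(2b-a)e^{-at},\\
\kappa g_b&=\kappa t+2a^2+12ab+6b^2-(b-a)(b-2a)e^{-bt}.
\end{aligned} \tag{5}
$$

If $w=0$, then $Z(F)\le5$ by Lemma 2. From now on $w\ne0$, so $Z(F)$ is odd and at most $6+Z(G)$.

**Step 1: cases in which $G$ has no zero.** For $t\ge0$, (5) gives $g_a>0$ and

$$
\begin{aligned}
\frac{\kappa(g_b-g_a)}{b-a}&=4(a+b)+(2b-a)e^{-at}-(b-2a)e^{-bt}>0,\\
\frac{\kappa(bg_a-ag_b)}{b-a}&=\kappa t+2a^2+8ab+2b^2-b(2b-a)e^{-at}+a(b-2a)e^{-bt}>0.
\end{aligned}
$$

Thus $G>0$ for external tangencies. For internal tangencies, $G<0$ if $w_a\le w_b$, and $G>0$ if $aw_a\ge bw_b$. In all these cases $Z(F)\le5$.

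The remaining case is internal tangency with $w_a>w_b$ and $aw_a<bw_b$. Since $\bar u_A<\bar u_D$, this means that $a=\mu_A$, $b=\mu_D$ and $w=w_A-w_D>0$. We assume this below.

**Step 2: $Z(G)\le1$, and hence $Z(F)\le7$.** By (5), $G'=w+Ce^{-at}+C'e^{-bt}$ with $C>0$. So $e^{bt}G'$ is strictly increasing, and $Z(G)\ge2$ would imply $G'(0)<0<G(0)$. By (5), these two inequalities say that

$$
\frac{3a+b}{a+3b}<\frac{\bar u_A}{\bar u_D}<\frac{6a^2+ab+b^2}{a^2+ab+6b^2}.
$$

This is impossible, because

$$
(3a+b)(a^2+ab+6b^2)-(a+3b)(6a^2+ab+b^2)=3(b^3-a^3)+15ab(b-a)>0 .
$$

**Step 3: $Z(F)\ne7$ when $b\ge2a$.** Suppose that $Z(F)=7$. Define

$$
L_0=(\partial+b)(\partial+a+b)(\partial+2b),
$$

$$
H_0=L_0F,\qquad H_1=(\partial+2a)H_0,\qquad H_2=(\partial+a)H_1 .
$$

The derivative $H_2'$ is a positive multiple of $LF$, so it has at most one positive zero. Lemma 2 then forces $Z(H_0)=4$, $Z(H_1)=3$ and $Z(H_2)=2$. Each $H_j$ tends to $-\infty$. Therefore

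$$
H_0(0)\le0,\qquad H_1(0)\ge0,\qquad H_2(0)\le0. \tag{6}
$$

For $\lambda,\lambda'\in\{0,a,b\}$ and $s=-\lambda-\lambda'$, direct substitution gives

$$
(s+b)(s+a+b)(s+2b)=(3s+2a+2b)(b-\lambda)(b-\lambda').
$$

Consequently,

$$
L_0\|\mathbf c\|^2=(3\partial+2a+2b)W_0,\qquad W_0=\|(\partial+b)\mathbf c\|^2\ge0 .
$$

Put $W_1=(\partial+2a)W_0$ and $W_2=(\partial+a)W_1$. Since $W_0$ is a combination of $1$, $e^{-at}$ and $e^{-2at}$, the function $W_2$ is constant.

Let $\eta=\bar u_D-\bar u_A>0$. Then $r(0)=r'(0)=0$, $r''(0)=-\eta$ and $r'''(0)=(a+b)\eta+abw$. So $r^2$ and its first three derivatives vanish at 0, while

$$
(r^2)^{(4)}(0)=6\eta^2,\qquad (r^2)^{(5)}(0)=-20\eta\big((a+b)\eta+abw\big).
$$

It follows that

$$
\begin{aligned}
H_0(0)&=3W_1(0)+(2b-4a)W_0(0),\\
H_1(0)&=3(W_2-2\eta^2)+(2b-a)W_1(0),\\
H_2(0)&=2(a+b)(W_2-2\eta^2)+20abw\eta .
\end{aligned}
$$

By (6), the third line gives $W_2<2\eta^2$, and the second then gives $W_1(0)>0$. Since $b\ge2a$ and $W_0\ge0$, the first line gives $H_0(0)>0$, contradicting (6). Hence $Z(F)\le5$. $\square$

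## Appendix B. Proof of Lemma 5

Put $q=d-1$, so that $1\le q\le m$, and let $I_j=\{i\ge1:j-q\le i<j\}$. We split $Q$ into $m$ blocks and one leading term, and make each block dominate on its own scale of $y$. The scales are powers of a parameter $\tau$. All limits below are taken as $\tau\to\infty$.

**Step 1: signs within each block.** Consider

$$
p_1(s)=\gamma_1+\gamma_1's^{-2},\qquad
p_j(s)=\gamma_j+\gamma_j'\ln s+\sum_{i\in I_j}\gamma_{ij}s^{2^i}\quad(2\le j\le m).
$$

By Lemma 2 with $t=\ln s$, the values $p_j(l)$ for $l=1,\dots,2+|I_j|$ can be prescribed freely. Their total number is

$$
\sum_{j=1}^m\big(2+\min\{j-1,q\}\big)=2m+qm-\binom{q+1}2=K-1 .
$$

List these values in lexicographic order of $(j,l)$. Choose them to alternate strictly in sign and to end with a negative value. After a small perturbation, we may also assume that every $\gamma_{ij}$ is nonzero. These coefficients do not depend on $\tau$.

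**Step 2: scales.** Put $\ell_k=1$ for $k>m$. For $j=m,m-1,\dots,1$, determine $\ell_j$ from

$$
\sum_{k=j}^{j+q-1}\Big(2^j-\tfrac78\,2^k\Big)\ell_k=2 . \tag{7}
$$

The coefficient of $\ell_j$ is positive and the others are negative, so $\ell_j>0$. Define

$$
\xi_1=\beta_1=0,\qquad \xi_{k+1}=\xi_k+\ell_k,\qquad \beta_{k+1}=\beta_k+\tfrac74\,2^k\ell_k . \tag{8}
$$

Block $k$ will have size $\tau^{\beta_k}$ when $y$ is of order $\tau^{\xi_k}$.

For $1\le i\le m$ and $k\ge1$, let

$$
E_{ik}=\alpha_i+2^i\xi_k-\beta_k/2,
$$

where $\alpha_i$ is chosen so that $E_{ii}=-1$. The increment $E_{i,k+1}-E_{ik}=(2^i-\frac782^k)\ell_k$ is positive for $k\le i$ and negative for $k>i$. Together with (7), this gives

$$
\begin{aligned}
&E_{ik}\le-1\quad(k\le i), &&E_{ik}>1\quad(i<k<i+q),\\
&E_{i,i+q}=1, &&E_{ik}<1\quad(k>i+q).
\end{aligned} \tag{9}
$$

**Step 3: vectors.** Let $\mathbf z_{1-q},\dots,\mathbf z_0$ be an orthonormal basis of $\mathbb R^q$. For $j=1,\dots,m$, define $\mathbf z_j$ by the $q$ linear equations

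$$
2\,\mathbf z_i^T\mathbf z_j=\gamma_{ij}\,\tau^{1-E_{ij}},\qquad j-q\le i<j. \tag{10}
$$

For $i\le0$, the right side is read as 1 if $i=j-q$, and as 0 otherwise. By (9), the right side is a nonzero constant for $i=j-q$ and tends to zero for the other $i$.

Suppose that $\mathbf z_{j-q},\dots,\mathbf z_{j-1}$ converge to nonzero, mutually orthogonal vectors. Then (10) has a unique solution for large $\tau$, and it converges to a nonzero multiple of $\lim\mathbf z_{j-q}$. The same hypothesis therefore holds at the next index. By induction, every $\mathbf z_j$ is defined and has a nonzero limit.

Set $\mathbf a_j=\tau^{\alpha_j}\mathbf z_j$ and write $s_j=y\tau^{-\xi_j}$. For $1\le i<j$,

$$
2\,\mathbf a_i^T\mathbf a_j\,y^{2^i+2^j}
=\tau^{\beta_j}\big(2\,\mathbf z_i^T\mathbf z_j\,\tau^{E_{ij}-1}\big)\,s_j^{2^i+2^j}. \tag{11}
$$

The factor in parentheses equals $\gamma_{ij}$ if $i\in I_j$. By (9), it tends to zero if $i<j-q$.

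**Step 4: rates and the function $f$.** For $2\le j\le m$, put $\Lambda_j=\|\mathbf z_{j-1}\|^2\tau^{2E_{j-1,j}}$. Then $1/\Lambda_j=O(\tau^{-2})$ by (9), and

$$
\|\mathbf a_{j-1}\|^2y^{2^j}=\tau^{\beta_j}\Lambda_j\,s_j^{2^j}. \tag{12}
$$

Define

$$
\mu_1=2,\qquad \mu_j=2\mu_{j-1}-\gamma_j'/\Lambda_j .
$$

Thus $\mu_j=2^j+O(\tau^{-2})$, and the rates are positive and increasing for large $\tau$.

Let $B_1(y)=y^2p_1(y)$. For $j\ge2$, let

$$
B_j(y)=\|\mathbf a_{j-1}\|^2y^{2\mu_{j-1}}\Big[1-\Big(1-\frac{\gamma_j}{\Lambda_j}\Big)s_j^{-\gamma_j'/\Lambda_j}\Big]
+\sum_{1\le i<j}2\,\mathbf a_i^T\mathbf a_j\,y^{\mu_i+\mu_j}.
$$

The second term in the brackets contributes a constant multiple of $y^{\mu_j}$, and $B_1$ is a combination of $1$ and $y^{\mu_1}$. Hence

$$
Q=\sum_{j=1}^mB_j+\|\mathbf a_m\|^2y^{2\mu_m} \tag{13}
$$

has the required form $\|\mathbf h\|^2-f$.

**Step 5: dominance.** On the range $1\le y\le\tau^{\xi_m+1}$, both $\ln y$ and $\ln s_j$ are $O(\ln\tau)$. Uniformly on this range, $y^{\mu_j}=y^{2^j}(1+o(1))$ and

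$$
\Lambda_j\Big[1-\Big(1-\frac{\gamma_j}{\Lambda_j}\Big)s_j^{-\gamma_j'/\Lambda_j}\Big]=\gamma_j+\gamma_j'\ln s_j+o(1).
$$

By (11) and (12), it follows that, for every fixed $l\ge1$,

$$
B_j(l\tau^{\xi_j})=\tau^{\beta_j}\big(l^{2^j}p_j(l)+o(1)\big), \tag{14}
$$

and that, throughout the range,

$$
B_j(y)=O\Big(\tau^{\beta_j}s_j^{2^j}\big(\ln\tau+s_j^{2^{j-1}}\big)\Big). \tag{15}
$$

Both estimates also hold for $j=1$, where $s_1=y\ge1$.

Now take $y=l\tau^{\xi_k}$ with $1\le k\le m$ and $1\le l\le2+|I_k|$. Every term of (13) other than $B_k$ is $o(\tau^{\beta_k})$, for the following reasons.

- For $j<k$, (15) gives $B_j=O\big(\tau^{\beta_j+\frac32 2^j(\xi_k-\xi_j)}\big)$, while (8) gives $\beta_k-\beta_j\ge\frac74 2^j(\xi_k-\xi_j)$.
- For $j>k$, (15) gives $B_j=O\big(\tau^{\beta_j-2^j(\xi_j-\xi_k)}\ln\tau\big)$, while (8) gives $\beta_j-\beta_k\le\frac78 2^j(\xi_j-\xi_k)$.
- The last term of (13) is $O(\tau^{\beta_k+2E_{mk}})$, and $E_{mk}\le-1$ by (9).

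By (14), $Q(l\tau^{\xi_k})$ has the sign of $p_k(l)$ for large $\tau$. These $K-1$ points then increase in the lexicographic order of $(k,l)$. So $Q$ alternates in sign along them and is negative at the last one. Fix such a $\tau$. Since $\mathbf a_m\ne\mathbf 0$, we have $Q(y)\to+\infty$ as $y\to\infty$, which supplies $y_K$. $\square$
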